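# A Short Proof of Convergence for Self-Labeling Domain Adaptation Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** SLDAB is a boosting algorithm for unsupervised domain adaptation due to Habrard, Peyrache and Sebban. Their main theorem asserts that its empirical target loss tends to zero, and comes with an explicit bound on that loss. We derive the same bound, under the same assumptions, in a few lines that involve no differentiation, no optimization and no entropy inequality. The limit statement cannot be proved as printed, because it is false: we give a run on six source and six target points whose loss is always 1/3. We prove it whenever the squares of the target coefficients have an infinite sum. This covers exactly the runs on which the original bound tends to zero. It includes the usual uniform weak learning assumption, under which the convergence is exponential.

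**Keywords:** Boosting; Domain Adaptation; Empirical Loss

## 1. Introduction

In unsupervised *domain adaptation* (DA), labels are observed in a source domain, while predictions are wanted in a target domain from which only unlabeled points are available. A boosting algorithm then has no target errors to guide its weights. SLDAB (Habrard et al. 2013, 2016) uses margin violations in their place, and penalizes hypotheses that induce a large divergence between the domains.

The central guarantee for SLDAB is Theorem 5 of Habrard et al. (2016): if every hypothesis is a *weak DA hypothesis*, the empirical target loss tends to zero. The argument bounds the loss by a product of normalizers $Z_n$ and shows, through an explicit estimate, that each is less than one. Its last step infers that the product tends to zero, which does not follow.

In this paper, we give a short proof of the inequality $Z_n<1$ and of the explicit estimate, with no added assumption and no loss in the constants. We deduce convergence when the target coefficients satisfy $\sum_n\beta_n^2=\infty$. This condition is our only departure from the printed theorem, and a counterexample shows that it cannot be dropped.

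Section 2 reviews earlier proofs and Section 3 explains the idea. Sections 4 and 5 fix the notation and recall the algorithm. The whole proof is in Section 6. Section 7 discusses the added condition, and Section 8 concludes.

## 2. Related Work in Boosting

### 2.1. Theoretical Results on SLDAB

Habrard et al. (2016, Sections 6.2–6.4) bound $Z_n$ by a sum $\tilde Z_n$ of two exponentials, a step that we keep. They minimize this sum and write its minimum as a product of three factors with fractional exponents. They then differentiate each factor with respect to a divergence parameter, establish monotonicity, and take a limit at the end of the admissible interval. A further change of variables gives their explicit bound. We replace everything after the first step.

### 2.2. Related Proof Techniques

The bound on the loss by a product of normalizers is due to Freund & Schapire (1997) and Schapire & Singer (1999). The view of a boosting step as restoring a balance between two groups of examples is developed by Kivinen & Warmuth (1999). The closest antecedent of our calculation is the identity $Z_n=1/\cosh\alpha_n$ for AdaBoost, used by Rudin et al. (2007, proof of Proposition 4.1). Our expression for $\tilde Z_n$ is an asymmetric version of it. Square summability of boosting steps also appears in Zhang & Yu (2005).

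We know of no published simplification of the SLDAB proof, but standard tools would shorten it. Strict convexity shows that the minimized sum is below its value $1$ at the origin, though this gives no rate. For a rate, one can follow analyses of margin-maximizing boosting such as Rätsch & Warmuth (2005): evaluate the minimum, recognize a binary relative entropy in its logarithm, and apply Pinsker's inequality. Our proof needs none of these steps. Pinsker's inequality would improve the constant in the simplified rate (6) below, but the exact bound is the same by either route.

## 3. Intuition behind the Proof

The original proof expresses the coefficient in terms of the weights. We express the weights in terms of the coefficient. SLDAB chooses its scaled step $s$ so that the worst-case masses of the two groups of target points, after the update, have a prescribed ratio $c:1$. Call these masses $ck$ and $k$. Undoing the update shows that they were $cke^{s}$ and $ke^{-cs}$ before it. In the sum of these two numbers the terms linear in $s$ cancel, and the positive remainder is the progress made in the round.

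## 4. Definitions and Notations

Let $S$ be a finite labeled source sample and $T$ an unlabeled target sample of size $m$. Fix a margin $\gamma\in(0,1]$ and a parameter $\lambda\in[0,1]$. Round $n$ involves distributions $D_n^S$ and $D_n^T$ on the samples, a hypothesis $h_n:X\to[-1,1]$, and a divergence value $g_n\in[0,1]$. Put

$$f_n(x)=|h_n(x)|-\lambda g_n,\qquad c_n=\frac{\max(\gamma,\lambda g_n)}{\gamma}\in[1,1/\gamma].$$

Let $T_n^+=\{x\in T:f_n(x)>\gamma\}$ and $T_n^-=T\setminus T_n^+$. Their masses under $D_n^T$ are $W_n^+$ and $W_n^-$, so that $W_n^++W_n^-=1$. The error of $\operatorname{sgn}h_n$ under $D_n^S$ is $\hat\epsilon_n$.

**Definition 1 (Habrard et al. 2016).** The hypothesis $h_n$ is a *weak DA hypothesis* if

1. $\hat\epsilon_n<1/2$;
2. $W_n^-<1/(1+c_n)$, or equivalently $W_n^+>c_nW_n^-$.

As in the original proof, Condition 2 is imposed at the margin $\gamma$ given to the algorithm. We return to this point in Section 7.

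## 5. SLDAB Algorithm

Both distributions are initially uniform. Round $n$ consists of three steps.

1. Obtain a weak DA hypothesis $h_n$ and its divergence $g_n$.
2. Update $D_n^S$ as in AdaBoost, so that the source points misclassified by $h_n$ are rescaled to total mass $1/2$, and likewise the others.
3. Compute the target coefficient and the new target distribution:

$$\beta_n=\frac{1}{\gamma(1+c_n)}\ln\frac{W_n^+}{c_nW_n^-},\qquad D_{n+1}^T(x)=\frac{D_n^T(x)\,e^{-\beta_nu_n(x)}}{Z_n}.\tag{1}$$

Here $Z_n$ is the normalizer and $u_n(x)=y^n(x)f_n(x)$. The pseudo-label $y^n(x)$ is $\operatorname{sgn}f_n(x)$ if $|f_n(x)|>\gamma$, and $-\operatorname{sgn}f_n(x)$ otherwise. The empirical target loss of the combination $H_N^T$ built in $N$ rounds is

$$\hat L_{H_N^T}=\frac1m\,\#\Big\{x\in T:\ \sum_{n=1}^N\beta_nu_n(x)<0\Big\}.$$

The updates presuppose $\hat\epsilon_n>0$ and $W_n^->0$. If $W_n^-=0$ and one stops with $\beta_n=+\infty$, the loss is trivially zero.

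On $T_n^-$ we have $-\lambda g_n\le f_n\le\gamma$, and so $|f_n|\le c_n\gamma$. Hence

$$u_n\ge\gamma\ \text{ on }T_n^+,\qquad u_n\ge-c_n\gamma\ \text{ on }T_n^-.\tag{2}$$

The prose and the pseudo-code of Habrard et al. assign different pseudo-labels when $f_n<-\gamma$. Inequalities (2) hold under both conventions.

## 6. Theoretical Analysis

### 6.1. Upper Bound on the Empirical Loss

**Theorem 1.** *Suppose that $h_1,\dots,h_N$ are weak DA hypotheses, and let $s_n=\gamma\beta_n$. Then $\hat L_{H_N^T}\le\prod_{n=1}^NZ_n$, and for each $n$,*

$$Z_n\ \le\ \tilde Z_n:=\frac{1+c_n}{c_ne^{s_n}+e^{-c_ns_n}}\ \le\ \frac1{1+s_n^2/4}\ <\ 1.\tag{3}$$

*Proof.* Since $\mathbf 1[t<0]\le e^{-t}$, unrolling the update (1) gives

$$\hat L_{H_N^T}\le\frac1m\sum_{x\in T}e^{-\sum_{n\le N}\beta_nu_n(x)}=\sum_{x\in T}D_{N+1}^T(x)\prod_{n=1}^NZ_n=\prod_{n=1}^NZ_n.$$

Fix a round and drop its index. Condition 2 gives $s>0$. With $k=W^-e^{cs}$, the definition of $\beta$ reads $W^+e^{-s}=ck$. By (2),

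$$Z\le W^+e^{-s}+W^-e^{cs}=k(1+c),\qquad\text{while}\qquad 1=W^++W^-=k\,(ce^{s}+e^{-cs}).$$

Dividing gives $Z\le\tilde Z$. Finally, $e^s\ge1+s+s^2/2$ and $e^{-cs}\ge1-cs$, so

$$ce^s+e^{-cs}\ \ge\ 1+c+\frac{cs^2}{2}\ \ge\ (1+c)\Big(1+\frac{s^2}4\Big),$$

where the last step uses $c\ge1$. □

Habrard et al. state their bound in terms of $\tau_n=c_nW_n^-/W_n^+=e^{-(1+c_n)s_n}$. Multiplying the numerator and denominator of $\tilde Z_n$ by $e^{-s_n}$ gives

$$\tilde Z_n=\frac{(1+c_n)\,\tau_n^{1/(1+c_n)}}{c_n+\tau_n},\tag{4}$$

which is exactly the estimate that ends their Section 6.4.

### 6.2. Convergence of the Empirical Loss

**Theorem 2.** *If every $h_n$ is a weak DA hypothesis and $\sum_n\beta_n^2=\infty$, then $\hat L_{H_N^T}\to0$. In fact, $\hat L_{H_N^T}=0$ for all large $N$.*

*Proof.* By Theorem 1, $\hat L_{H_N^T}\le\big(1+\frac{\gamma^2}4\sum_{n\le N}\beta_n^2\big)^{-1}\to0$. The loss is an integer multiple of $1/m$. □

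To express the rate in the usual terms, let $\eta_n=\frac1{1+c_n}-W_n^->0$ be the *edge* by which Condition 2 holds. From $\ln(1/\tau)\ge1-\tau$ we get

$$s_n\ \ge\ \frac{1-\tau_n}{1+c_n}\ =\ \frac{\eta_n}{W_n^+}\ \ge\ \eta_n.\tag{5}$$

Thus $\sum_n\eta_n^2=\infty$ suffices for convergence. Under the uniform assumption $\eta_n\ge\eta>0$, Theorem 1 gives

$$\hat L_{H_N^T}\le(1+\eta^2/4)^{-N}.\tag{6}$$

If instead $\tau_n\le\tau<1$ for all $n$, then (5) and $1+c_n\le2/\gamma$ give (6) with $\eta=\gamma(1-\tau)/2$.

## 7. Discussion about the Convergence Condition

This section is not needed for the proofs above. It shows that Theorem 2 contains every convergence statement that the original bound can yield, and that the unconditional statement fails.

### 7.1. Range of the Original Bound

**Proposition 3.** *For any infinite run with weak DA hypotheses, $\prod_{n\le N}\tilde Z_n\to0$ if and only if $\sum_n\beta_n^2=\infty$.*

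*Proof.* Sufficiency follows from (3). Suppose that $\sum_n\beta_n^2<\infty$. For large $n$ we have $s_n\le c_ns_n\le\beta_n\le1$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we obtain

$$1/\tilde Z_n\le1+c_ns_n^2\le e^{\beta_n^2}.$$

Every $\tilde Z_n$ is positive, so the products stay bounded away from zero. □

### 7.2. A Run without Convergence

Our example uses the divergence of Habrard et al. (2016, Section 7),

$$g_n=1-(1-\widehat{PV}_n)\cdot4p_n(1-p_n).$$

Here $p_n$ is the fraction of target points classified as positive. The quantity $\widehat{PV}_n$ is the average of the unmatched fractions of $S$ and $T$ in a maximum matching, where two points may be paired if their values under $h_n$ lie within a given tolerance. In particular, $g_n=0$ if $p_n=1/2$ and $h_n$ takes the same multiset of values on $S$ and on $T$.

**Proposition 4.** *For every $\gamma\in(0,1)$ and $\lambda\in[0,1]$, there is an infinite run with $|S|=|T|=6$ in which every $h_n$ is a weak DA hypothesis and $\hat L_{H_N^T}=1/3$ for all $N\ge1$.*

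*Proof.* Choose $0<b<\gamma<a\le1$ with $a+b<2\gamma$, and let $X=[-1,1]^3$. The source sample consists of

$$(-b,a,a),\qquad(a,-b,a),\qquad(a,a,-b)$$

with label $+1$, and their negatives with label $-1$. The target sample is

$$\pm(a,a,a),\qquad\pm(a,a,-a),\qquad\pm(b,b,b).$$

Let $h_n$ cycle through the three coordinate functions. Each takes the values $a,a,-a,-a,b,-b$ on both samples. Hence $g_n=0$ and $c_n=1$.

*Condition 1.* The source consists of three pairs of opposite points, and coordinate $j$ misclassifies exactly the $j$th pair. Thus $\hat\epsilon_1=1/3$. After any round, the pair just misclassified has mass $1/2$, and the other two pairs have positive masses adding up to $1/2$. The next error therefore lies in $(0,1/2)$.

*Condition 2.* In every round $T_n^-=\{\pm(b,b,b)\}$, with $u_n=-b$ on $T_n^-$ and $u_n=a$ on $T_n^+$. Put $r_n=\ln(W_n^+/W_n^-)$. Then $r_1=\ln2$ and $\beta_n=r_n/(2\gamma)$, and (1) gives

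$$r_{n+1}=r_n-(a+b)\beta_n=\Big(1-\frac{a+b}{2\gamma}\Big)r_n.$$

The factor is positive, so $r_n>0$, that is $W_n^-<1/2$, for all $n$.

*The loss.* All $\beta_n$ are positive. Hence $\sum_{n\le N}\beta_nu_n(x)$ is negative at the two points $\pm(b,b,b)$ and positive at the other four. □

The example is compatible with the weak learner of Habrard et al. (their Algorithm 2), which draws stumps satisfying Condition 1 or 2 and optimizes a convex combination of them. Coordinate functions are real-valued stumps of the form used in their analysis. The draws are not required to be distinct, and if each returns $h_n$, then so does the optimization.

The original Definition 1 also contains the quantifier "$\forall\gamma\le1$". Taken literally, it cannot be satisfied, because $W_n^-=1$ at $\gamma=1$. Imposing Condition 2 at every margin in $(0,1)$ does not restore the theorem either. Indeed, run the example with $\gamma=3/4$, $a=1$ and $b=1/4$. At any margin in $(0,1)$, only the points $\pm(b,b,b)$ can be violations, and their mass stays below $1/2$.

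## 8. Conclusion

Writing the weights in terms of the step reduces the analysis of SLDAB to one ratio and two elementary bounds on the exponential. This recovers the estimate of Habrard et al. exactly. Their limit statement is false without a further condition, and it holds when $\sum_n\beta_n^2=\infty$, which is the full range in which their estimate tends to zero. Like the original theorem, these results concern the empirical loss defined by pseudo-labels and do not bound the true target error.

## References

Freund, Y. & Schapire, R. E. (1997), 'A decision-theoretic generalization of on-line learning and an application to boosting', *Journal of Computer and System Sciences* **55**(1), 119–139.

Habrard, A., Peyrache, J.-P. & Sebban, M. (2013), Boosting for unsupervised domain adaptation, *in* 'Proceedings of ECML PKDD'13'.

Habrard, A., Peyrache, J.-P. & Sebban, M. (2016), 'A new boosting algorithm for provably accurate unsupervised domain adaptation', *Knowledge and Information Systems* **47**(1), 45–73.

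Kivinen, J. & Warmuth, M. K. (1999), Boosting as entropy projection, *in* 'Proceedings of COLT'99', pp. 134–144.

Rätsch, G. & Warmuth, M. K. (2005), 'Efficient margin maximizing with boosting', *Journal of Machine Learning Research* **6**, 2131–2152.

Rudin, C., Schapire, R. E. & Daubechies, I. (2007), 'Analysis of boosting algorithms using the smooth margin function', *Annals of Statistics* **35**(6), 2723–2768. arXiv:0803.4092.

Schapire, R. E. & Singer, Y. (1999), 'Improved boosting algorithms using confidence-rated predictions', *Machine Learning* **37**(3), 297–336.

Zhang, T. & Yu, B. (2005), 'Boosting with early stopping: Convergence and consistency', *Annals of Statistics* **33**(4), 1538–1579. arXiv:math/0508276.
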